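\documentclass[12pt,oneside,reqno]{amsart}
\usepackage[a4paper]{geometry}
\usepackage{amssymb,bm}
\usepackage[authoryear,round]{natbib}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{asm}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\tr}{^{\intercal}}

\begin{document}

\title[Tests following sequential experiments]{Tests following sequential experiments: a short proof of the representation theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Adusumilli (2023) showed that the local asymptotic power of a test
conducted after a sequential experiment is reproduced, in a Gaussian
limit experiment, by a test that uses only the stopping time and the
stopped score. We give a one-page proof of this theorem under the
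original assumptions. The proof starts from the fact that the outcomes
left unused by the experiment form a fresh iid sample. This fact survives
weak limits, and it yields both the limiting stopping time and the
sufficiency of the stopped score. Donsker's theorem and local asymptotic
normality at one fixed sample size then suffice. Le Cam's reduction
theorem for sequential experiments, the uniform-in-time likelihood
expansion, optional stopping and Girsanov's theorem are not needed. The
same argument proves the versions for $\alpha$-spending constraints and
for batched experiments.
\end{abstract}

\maketitle

\section{Introduction}

In a sequential experiment the data determine how much data is collected,
and a test conducted afterwards may depend on the sample in complicated
ways. \citet{A23} showed that little of this complexity matters for local
power. His asymptotic representation theorem says that, along
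subsequences, the stopping rule converges to a stopping time $\tau$ of a
Brownian motion $x(\cdot)$ with unknown drift, and the power function of
any test converges to that of a test based on $(\tau,x(\tau))$.

The existing proof draws on a good deal of sequential theory. The stopping
time is supplied by the reduction theorem of \citet{LC79}. The likelihood
ratio of the stopped sample is approximated by an expansion that holds
uniformly in time, taken from \citet{A25}. The change of measure uses
optional stopping twice, in the finite sample and in the limit, and
Girsanov's theorem identifies the result as a power function. The version
for batched experiments relies on the representation theorem of
\citet{HP23}.

This paper replaces all of these with one observation. Complete the sample
to a fixed size $nT$ by appending the outcomes that the experimenter did
not collect. These outcomes are iid and independent of everything that was
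observed. In the limit, the score path is therefore the stopped path
followed by an independent Brownian motion. Each half of the theorem
follows from this decomposition in a few lines:
\begin{enumerate}
\item The chance of having stopped by time $t$, given the whole path, does
not involve the increments after $t$. So a conditional quantile of the
limiting time is a stopping time.
\item The likelihood ratio of the completed sample depends, in the limit,
only on the endpoint $x(T)$. Given what was observed, $x(T)$ is normal
with mean $x(\tau)$ and variance $T-\tau$. So a test can affect power only
through its conditional mean given $(\tau,x(\tau))$.
\end{enumerate}
No likelihood ratio is ever expanded at a random time, and none of the
limit theorems we quote mentions a stopping rule.

Our Theorems \ref{thm:main}--\ref{thm:batch} are Theorems 1--3 of
\citet{A23}; all comparisons refer to the arXiv version of that paper.
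The method also shows that sample counts and score sums are asymptotically
sufficient uniformly over fully adaptive designs (Proposition
\ref{prop:suff}). Proofs are in Appendix \ref{app:proofs}.

\subsection{Related literature}

Representation theorems for fixed samples are classically proved by taking
a joint weak limit under the null, applying Le Cam's third lemma, and
conditioning on the limiting score; see \citet[Theorems 7.10 and
15.1]{vdV98}. We follow this outline, as does \citet{A23}, and our limiting
test is the same conditional expectation as his. Conditioning on the
sample size and the stopped sum goes back to \citet{B47}. Convergence of
the whole likelihood ratio process, which we avoid, was studied by
\citet{HL77}.

The closest precedent for our argument is \citet{HP23}. For finitely many
batches, they work with the likelihood ratio processes of all potential
observations, collected or not, and they build the limiting policy by
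conditional quantiles, one batch at a time. Our construction of the policy
in Theorem \ref{thm:batch}(i) is a condensed form of theirs.

Describing a randomized stopping time by an adapted conditional
distribution function is the device of \citet{BC77}. That this kind of
adaptedness is preserved by weak limits is familiar in stochastic control;
see \citet{BL18}. We prove the case we need directly. Our contribution is
to obtain both this property and sufficiency from the same decomposition
of the score path, and thereby to reduce the sequential theorem to
fixed-sample theory.

A later preprint, \citet{A26}, develops a continuous-time representation
for fully adaptive sampling. We did not have access to its text, so we make
no comparison with its proofs and claim no priority over it for Proposition
\ref{prop:suff}.

\subsection{An example}

Let $Y_i\sim\mathcal N(\theta,1)$ with null value $\theta_0=0$. Stop when
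$n^{-1/2}\sum_{i\le nt}\operatorname{sign}(Y_i)$ first leaves $(-1,1)$, or
at time $T$ if that is earlier. Under the null, the sign process and the
score process converge to Brownian motions $b(\cdot)$ and $x(\cdot)$ with
correlation $\sqrt{2/\pi}$. The limiting time is the exit time of
$b(\cdot)$, capped at $T$, and it is not a function of $x(\cdot)$.

An observer who sees only $x(\cdot)$ can still imitate it. She draws one
uniform variable $U$ at the outset. She then tracks the conditional
probability, given the path of $x(\cdot)$ so far, that the experiment has
ended, and stops when this probability reaches $U$. The proof shows that
this recipe works for every sequence of stopping rules.

\section{Tests in experiments involving stopping times}\label{sec:stop}

\subsection{Setup and assumptions}

The outcomes $Y_1,Y_2,\dots$ are iid with law $P_\theta$, $\theta\in\R^d$,
and $P_\theta$ has density $p_\theta$ with respect to a measure $\nu$. Fix
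a reference value $\theta_0$ in the null hypothesis. The $n$th experiment
ends at a time $\hat\tau$, after $N:=\lfloor n\hat\tau\rfloor$
observations, where $\{N=k\}\in\sigma\{Y_1,\dots,Y_k\}$ for every $k$. A
test $\varphi_n$ is a measurable function of $(Y_1,\dots,Y_N)$ with values
in $[0,1]$.

\begin{asm}\label{asm:qmd}
There is a score function $\psi$ such that, as $h\to0$,
\[
\int\Big(\sqrt{p_{\theta_0+h}}-\sqrt{p_{\theta_0}}
-\tfrac12h\tr\psi\sqrt{p_{\theta_0}}\Big)^2d\nu=o(|h|^2).
\]
\end{asm}

\begin{asm}\label{asm:bdd}
For some constant $T<\infty$ and all $n$, we have $\hat\tau\le T$.
\end{asm}

Under Assumption \ref{asm:qmd}, $\psi$ has mean zero and a finite
covariance matrix $I$ under $P_{\theta_0}$. As in \citet{A23}, the score
process is standardized, which presupposes that $I$ is invertible:
\[
x_n(t):=\frac{I^{-1/2}}{\sqrt n}\sum_{i=1}^{\lfloor nt\rfloor}\psi(Y_i).
\]
Let $P_{nT,h}$ be the law of $(Y_1,\dots,Y_{nT})$ when
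$\theta=\theta_0+h/\sqrt n$, and let $\E_{nT,h}$ be its expectation. The
local power of the test is $\beta_n(h):=\E_{nT,h}[\varphi_n]$.

We round $T$ up to an integer, round $\hat\tau$ down to $N/n$, and
interpolate $x_n(\cdot)$ linearly between multiples of $1/n$. This changes
neither $x_n(\hat\tau)$ nor $\beta_n$, and it moves $\hat\tau$ by less than
$1/n$, so it loses no generality. Now $x_n$ takes values in the space $C$
of continuous paths $[0,T]\to\R^d$ starting at $0$, with the uniform norm.
We write $\Rightarrow$ for convergence in distribution, $W$ for standard
$d$-dimensional Brownian motion, and
\[
\ell_h(z):=\exp\big\{h\tr I^{1/2}z-\tfrac T2h\tr Ih\big\}.
\]

Besides Prohorov's theorem and the existence of regular conditional
distributions, we use two textbook results. The first is Donsker's theorem:
under $\theta_0$,
\begin{equation}\label{eq:donsker}
x_n\Rightarrow W\quad\text{in }C.
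\end{equation}
See \citet[Theorem 8.2]{Bil99}; for $d>1$, combine tightness of each
coordinate with the multivariate central limit theorem. The second is local
asymptotic normality at the fixed sample size $nT$
\citep[Theorem 7.2]{vdV98}: for each $h\in\R^d$,
\begin{equation}\label{eq:lan}
\prod_{i=1}^{nT}\frac{p_{\theta_0+h/\sqrt n}}{p_{\theta_0}}(Y_i)
=\ell_h(x_n(T))+o_{P_{nT,0}}(1).
\end{equation}
We apply it through the following standard form of Le Cam's third lemma,
whose short proof is included.

\begin{lem}\label{lem:third}
Let $P_n,Q_n$ be probability measures, and let $L_n$ be the density of the
part of $Q_n$ that is absolutely continuous with respect to $P_n$. Suppose
that $V_n\in[0,1]$ and $(V_n,L_n)\Rightarrow(V,L)$ under $P_n$, with
$E[L]=1$. Then $\int V_n\,dQ_n\to E[VL]$.
\end{lem}

\subsection{Asymptotic representation theorem}

The limit experiment is defined on $[0,1]\times C$, with coordinates
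$(U,x)$. Under $\PP_h$, the variable $U$ is uniform and independent of
$x(t)=I^{1/2}ht+W(t)$. Expectation under $\PP_h$ is written $\E_h$. The
bridge $x(t)-(t/T)x(T)$ is independent of $x(T)$, and its law does not
involve $h$. Dividing the normal densities of $x(T)$ therefore gives
\begin{equation}\label{eq:density}
\frac{d\PP_h}{d\PP_0}=\ell_h(x(T)).
\end{equation}
In particular, all the $\PP_h$ have the same null sets. Let $\mathcal F_t$
be generated by $U$, by $\{x(s):s\le t\}$ and, as is customary, by these
null sets. Appendix \ref{app:raw} shows that the results also hold if the
null sets are left out.

\begin{thm}[\citealp{A23}]\label{thm:main}
Let Assumptions \ref{asm:qmd} and \ref{asm:bdd} hold, and let $\varphi_n$
be any sequence of tests. Every subsequence of $\{n\}$ has a further
subsequence along which the following hold.

(i) For some $\mathcal F_t$-stopping time $\tau$, the law of
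$(\hat\tau,x_n(\hat\tau))$ under $P_{nT,0}$ converges weakly to the law of
$(\tau,x(\tau))$ under $\PP_0$.

(ii) For this $\tau$ and some measurable
$\varphi:[0,T]\times\R^d\to[0,1]$,
\[
\beta_n(h)\to\E_h[\varphi(\tau,x(\tau))]\quad\text{for all }h\in\R^d.
\]
\end{thm}

\citet{A23} attributes part (i) to \citet{LC79}. We prove both parts in
Appendix \ref{app:main}. The proof takes a single weak limit, under the
null, of quantities that do not involve $h$. The subsequence, the stopping
time and the test therefore serve for all $h$ at once. The alternative
enters only in the last step, through the function $\ell_h$ that
\eqref{eq:lan} and \eqref{eq:density} have in common.

\subsection{Alpha-spending criterion}

Suppose that $\hat\tau$ takes values in $\{1,\dots,T\}$. Given
$\bm\alpha=(\alpha_1,\dots,\alpha_T)$, a test has level $\bm\alpha$ if
$\E_{nT,0}[\varphi_n\ind\{\hat\tau=t\}]\le\alpha_t$ for each $t$. The
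definition in the limit experiment is analogous.

\begin{thm}[\citealp{A23}]\label{thm:spend}
In Theorem \ref{thm:main}, suppose that $\hat\tau\in\{1,\dots,T\}$ and that
each $\varphi_n$ has level $\bm\alpha$. Then $\varphi$ can be taken to have
level $\bm\alpha$ and to satisfy, along the same subsequence,
\[
\E_{nT,h}[\varphi_n\mid\hat\tau=t]\to\E_h[\varphi(\tau,x(\tau))\mid\tau=t]
\]
for all $h\in\R^d$ and all $t$ with $\PP_0(\tau=t)>0$.
\end{thm}

\section{Tests in batched experiments}\label{sec:batch}

Now let there be $K$ treatments and $J$ batches. Treatment $a$ has its own
model $\{P^{(a)}_\theta\}$ and reference value $\theta_0^{(a)}$.

\begin{asm}\label{asm:arms}
The model for each treatment $a$ satisfies Assumption \ref{asm:qmd} at
$\theta_0^{(a)}$, with score $\psi_a$ and invertible information matrix
$I_a$.
\end{asm}

To each batch $j$ and treatment $a$ we attach a stack of potential outcomes
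$Y^{(a)}_{1,j},Y^{(a)}_{2,j},\dots$. Under $P_{n,\bm h}$, where
$\bm h=(h_a)_a$, all outcomes are independent and those of treatment $a$
have parameter $\theta_0^{(a)}+h_a/\sqrt n$. In batch $j$ the experimenter
observes the first $\lfloor n\hat\pi_j^{(a)}\rfloor$ entries of stack
$(j,a)$. The vector $\hat\pi_j=(\hat\pi_j^{(a)})_a$ is a function of the
outcomes observed in earlier batches. Its entries are non-negative and sum
to at most one. A test $\varphi_n$ is a function of all the observed
outcomes, and its power under $P_{n,\bm h}$ is $\beta_n(\bm h)$.

The score process of stack $(j,a)$ is
\[
z^{(a)}_{j,n}(t):=\frac{I_a^{-1/2}}{\sqrt n}
\sum_{i=1}^{\lfloor nt\rfloor}\psi_a(Y^{(a)}_{i,j}),\qquad t\in[0,1].
\]
We abbreviate $z_{j,n}(\hat\pi_j):=(z^{(a)}_{j,n}(\hat\pi^{(a)}_j))_a$ and
$\hat H_j:=(\hat\pi_l,z_{l,n}(\hat\pi_l))_{l\le j}$.

\subsection{Asymptotic representation theorem}

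In the limit experiment, under $\PP_{\bm h}$, there are independent
processes $z_j^{(a)}(t)=I_a^{1/2}h_at+W_j^{(a)}(t)$ and, independently of
them, iid uniform variables $U_1,\dots,U_{J-1}$. A batched policy consists
of allocation vectors $\pi_1,\dots,\pi_J$, constrained as above, with
histories $H_j:=(\pi_l,z_l(\pi_l))_{l\le j}$. Here $\pi_1$ is constant, and
$\pi_j$ is a function of $(H_{j-1},U_{j-1})$ for $j\ge2$. The totals for
treatment $a$ are
\[
q_a:=\sum_j\pi_j^{(a)},\qquad x_a:=\sum_jz_j^{(a)}(\pi_j^{(a)}),
\]
and we set $\bm q:=(q_a)_a$ and $\bm x:=(x_a)_a$.

\begin{thm}[\citealp{HP23}; \citealp{A23}]\label{thm:batch}
Let Assumption \ref{asm:arms} hold, and let $\varphi_n$ be any sequence of
tests. Every subsequence of $\{n\}$ has a further subsequence along which
the following hold.

(i) For some batched policy, the law of $\hat H_J$ under $P_{n,0}$
converges weakly to the law of $H_J$ under $\PP_0$.

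(ii) For this policy and some test $\varphi(\bm q,\bm x)$, we have
$\beta_n(\bm h)\to\E_{\bm h}[\varphi(\bm q,\bm x)]$ for all $\bm h$.
\end{thm}

Part (i) is due to \citet{HP23} and part (ii) to \citet{A23}. Again we
prove both.

\subsection{Sufficiency without batching}

The sufficiency argument makes no use of batches. Give each treatment a
single stack. A \emph{design} decides at each step, from the outcomes seen
so far, whether to stop and, if not, which treatment to sample next. It may
sample no treatment more than $nT$ times. Let $n\hat q_a$ be the final
number of draws from treatment $a$, let $\hat x_a$ be its score process
evaluated at $\hat q_a$, and put $R_n:=(\hat q_a,\hat x_a)_a$.

\begin{prop}\label{prop:suff}
Let Assumption \ref{asm:arms} hold. Given a design and a test $\varphi_n$,
let $\tilde\varphi_n$ be a $[0,1]$-valued function of $R_n$ that is a
version of $\E_{n,0}[\varphi_n\mid R_n]$. Then, for each $\bm h$,
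\[
\sup\big|\E_{n,\bm h}[\varphi_n]-\E_{n,\bm h}[\tilde\varphi_n]\big|\to0,
\]
where the supremum is over all designs and all tests.
\end{prop}

This result involves no subsequences, and the two tests have exactly the
same rejection probability at $\bm h=0$. It concerns sufficiency only. It
does not construct a limiting policy in continuous time.

\section{Conclusion}

The representation theorems for tests after sequential experiments follow
from fixed-sample asymptotics once the unused outcomes are put back. The
only sequential fact required is that these outcomes are iid and
independent of the observed ones. The parametric power envelopes that
\citet{A23} deduces from Theorems \ref{thm:main}--\ref{thm:batch} apply
unchanged.

\appendix

\section{Proofs}\label{app:proofs}

Plain $P$ and $E$ refer to the space on which a weak limit is defined.

\subsection{Proof of Lemma \ref{lem:third}}

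We have $\int V_n\,dQ_n\ge\int V_nL_n\,dP_n$ and
$0\le V_nL_n\Rightarrow VL$. Fatou's lemma gives
$\liminf\int V_n\,dQ_n\ge E[VL]$. The same bound for $1-V_n$, together with
$E[L]=1$, gives $\limsup\int V_n\,dQ_n\le E[VL]$.\qed

\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}

\subsubsection*{Step 1: The unused outcomes}
Work under $\theta_0$. If an event $A$ is determined by the observed
sample, then $A\cap\{N=k\}$ is independent of $Y_{k+1},Y_{k+2},\dots$.
Summing over $k$ shows that $Y_{N+1},Y_{N+2},\dots$ are iid $P_{\theta_0}$
and independent of the observed sample. Let $w_n\in C$ be the score process
built from them. Then $w_n$ has the law of $x_n$, it is independent of
$(\hat\tau,\varphi_n,x_n(\cdot\wedge\hat\tau))$, and
\[
x_n(t)=x_n(t\wedge\hat\tau)+w_n\big((t-\hat\tau)^+\big),\qquad t\in[0,T].
\]
By \eqref{eq:donsker} and Prohorov's theorem, every subsequence has a
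further subsequence along which
\[
(x_n,w_n,\hat\tau,\varphi_n)\Rightarrow(x,w,\bar\tau,\bar\varphi)
\quad\text{in }C\times C\times[0,T]\times[0,1],
\]
where $x$ and $w$ are each standard Brownian motions. Stopping, delaying
and evaluating a path are jointly continuous in the path and the time, and
independence is preserved by weak limits. Hence
\begin{equation}\label{eq:key}
\begin{gathered}
x(t)=x(t\wedge\bar\tau)+w\big((t-\bar\tau)^+\big),\qquad t\in[0,T],\\
\text{with $w$ independent of }
S:=\big(\bar\tau,\bar\varphi,x(\cdot\wedge\bar\tau)\big).
\end{gathered}
\end{equation}

\subsubsection*{Step 2: The stopping time}
Fix $t\le T$. Split $x$ into its past $x^-:=(x(s))_{s\le t}$ and its later
increments $x^+:=(x(t+s)-x(t))_{s\le T-t}$. Condition on $S$ and suppose
that $\bar\tau\le t$. By \eqref{eq:key}, $x^-$ is then a function of $w$ up
to time $t-\bar\tau$, while $x^+$ consists of the increments of $w$ after
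that time. So $x^+$ is, conditionally, a Brownian motion independent of
$x^-$. For bounded measurable $f$ and $g$, this gives
\begin{align*}
E\big[\ind\{\bar\tau\le t\}f(x^-)g(x^+)\big]
&=E\big[\ind\{\bar\tau\le t\}f(x^-)\big]\,E\big[g(x^+)\big]\\
&=E\big[P(\bar\tau\le t\mid x^-)f(x^-)g(x^+)\big].
\end{align*}
The second equality holds because $x^-$ and $x^+$ are independent. Since
the products $f(x^-)g(x^+)$ generate $\sigma\{x\}$, we conclude that
$P(\bar\tau\le t\mid x)=P(\bar\tau\le t\mid x^-)$ almost surely.

Let $F(\cdot\mid x)$ be a regular conditional distribution function of
$\bar\tau\in[0,T]$ given $x$. In the limit experiment, define
\[
\tau:=\min\{t\in[0,T]:F(t\mid x)\ge U\},
\quad\text{so that}\quad\{\tau\le t\}=\{U\le F(t\mid x)\}.
\]
We have just shown that $F(t\mid x)$ is $\mathcal F_t$-measurable, so
$\tau$ is a stopping time. Also $\PP_0(\tau\le t\mid x)=F(t\mid x)$, so
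$(x,\tau)$ has, under $\PP_0$, the law of $(x,\bar\tau)$. Since
$(\hat\tau,x_n(\hat\tau))\Rightarrow(\bar\tau,x(\bar\tau))$, part (i)
follows.

\subsubsection*{Step 3: The test}
Choose a measurable $\varphi$ with values in $[0,1]$ such that
$\varphi(\bar\tau,x(\bar\tau))=E[\bar\varphi\mid\bar\tau,x(\bar\tau)]$. By
\eqref{eq:key}, the law of $x(T)$ given $S$ is
$\mathcal N(x(\bar\tau),(T-\bar\tau)\Id)$. So, for any $h$,
$E[\ell_h(x(T))\mid S]$ is a function of $(\bar\tau,x(\bar\tau))$ alone.
Therefore
\begin{equation}\label{eq:power}
\begin{aligned}
\beta_n(h)\to E\big[\bar\varphi\,\ell_h(x(T))\big]
&=E\big[\varphi(\bar\tau,x(\bar\tau))\,\ell_h(x(T))\big]\\
&=\E_h\big[\varphi(\tau,x(\tau))\big].
\end{aligned}
\end{equation}
The convergence is Lemma \ref{lem:third}, which applies by \eqref{eq:lan}
and $E[\ell_h(x(T))]=1$. The first equality follows by conditioning on $S$
and then on $(\bar\tau,x(\bar\tau))$. The second uses the equality in law
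from Step 2 and \eqref{eq:density}. This proves part (ii).\qed

\subsection{Proof of Theorem \ref{thm:spend}}

Keep the subsequence, $\tau$ and $\varphi$ constructed above. Every function
on $\{1,\dots,T\}$ is continuous, so $\ind\{\hat\tau=t\}$ converges to
$\ind\{\bar\tau=t\}$ jointly with the variables in Step 1. Applying the
argument for \eqref{eq:power} to $\varphi_n\ind\{\hat\tau=t\}$ and to
$\ind\{\hat\tau=t\}$ gives
\[
\E_{nT,h}[\varphi_n\ind\{\hat\tau=t\}]
\to\E_h[\varphi(\tau,x(\tau))\ind\{\tau=t\}],
\qquad P_{nT,h}(\hat\tau=t)\to\PP_h(\tau=t).
\]
The first limit, at $h=0$, shows that $\varphi$ has level $\bm\alpha$. If
$\PP_0(\tau=t)>0$, then $\PP_h(\tau=t)>0$ by \eqref{eq:density}, and we may
divide the first limit by the second.\qed

\subsection{Proof of Theorem \ref{thm:batch}}\label{app:batch}

As in Section \ref{sec:stop}, round the allocations down to multiples of
$1/n$ and interpolate the score processes.

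\subsubsection*{Step 1: The unused outcomes}
Work under $P_{n,0}$. Fix a count for each stack. Consider the event that
exactly these numbers of entries are observed and that the observed data
lie in a given set. This event depends only on those initial entries,
because it can be checked by running the sampling rule on them. Summing
over the counts shows that the unused parts of the stacks have the same
joint law as the original stacks and are independent of the observed data.
Let $w^{(a)}_{j,n}$ be their score processes on $[0,1]$. Note also that
$z_{j,n}$ is independent of $(\hat H_{j-1},\hat\pi_j)$, which depends only
on earlier batches.

Collect all indices $(j,a)$. By Donsker's and Prohorov's theorems,
$(z_n,w_n,\hat\pi,\varphi_n)\Rightarrow(z,w,\bar\pi,\bar\varphi)$ along a
further subsequence. Each of $z$ and $w$ is a family of independent
standard Brownian motions. Let $\bar H_j,\bar{\bm q},\bar{\bm x}$ be the
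histories and totals computed from $(z,\bar\pi)$. Then
$\hat H_J\Rightarrow\bar H_J$, and passing to the limit as before gives:
\begin{enumerate}
\item[(a)] $z_j$ is independent of $(\bar H_{j-1},\bar\pi_j)$;
\item[(b)] $w$ is independent of $(\bar H_J,\bar\varphi)$, and
$z_j^{(a)}(1)=z_j^{(a)}(\bar\pi_j^{(a)})+w_j^{(a)}(1-\bar\pi_j^{(a)})$.
\end{enumerate}

\subsubsection*{Step 2: The policy}
Set $\pi_1:=\bar\pi_1$, which is a limit of constants. For $j\ge2$, use
$U_{j-1}$ to draw $\pi_j$ from the conditional law of $\bar\pi_j$ given
$\bar H_{j-1}$, evaluated at $H_{j-1}$. This is possible because every
probability kernel into a Borel space can be realized as a measurable
function of its argument and a uniform variable \citep[Lemma 3.22]{K02}.
By (a), the conditional law of $z_j(\bar\pi_j)$ given
$(\bar H_{j-1},\bar\pi_j)$ is the same normal kernel as that of
$z_j(\pi_j)$ given $(H_{j-1},\pi_j)$ under $\PP_0$. By induction, $H_j$ has
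the law of $\bar H_j$ under $\PP_0$ for every $j$. This proves part (i).

\subsubsection*{Step 3: The test}
Define
\[
m_{\bm h}(\bm q,\bm x):=\exp\sum_a\Big(h_a\tr I_a^{1/2}x_a
-\frac{q_a}2h_a\tr I_ah_a\Big).
\]
The conditional law of $\pi_j$ given $H_{j-1}$ does not involve $\bm h$.
Given $(H_{j-1},\pi_j)$, the variables $z_j^{(a)}(\pi_j^{(a)})$ are
independent with laws $\mathcal N(\pi_j^{(a)}I_a^{1/2}h_a,\pi_j^{(a)}\Id)$.
Multiplying the normal likelihood ratios shows that
$m_{\bm h}(\bm q,\bm x)$ is the density of the law of $H_J$ under
$\PP_{\bm h}$ with respect to its law under $\PP_0$.

The completed sample consists of the first $n$ entries of every stack, so
it has $nJ$ outcomes per treatment. Apply \eqref{eq:lan} to each treatment
with $T=J$. The likelihood ratio of the completed sample then converges,
jointly with the variables in Step 1, to
$L:=m_{\bm h}((J,\dots,J),\Delta)$, where $\Delta_a:=\sum_jz_j^{(a)}(1)$.
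Clearly $E[L]=1$. By (b), given $(\bar H_J,\bar\varphi)$, the $\Delta_a$
are independent with laws $\mathcal N(\bar x_a,(J-\bar q_a)\Id)$. Hence
$E[L\mid\bar H_J,\bar\varphi]=m_{\bm h}(\bar{\bm q},\bar{\bm x})$. Put
$\varphi(\bar{\bm q},\bar{\bm x}):=E[\bar\varphi\mid\bar{\bm q},\bar{\bm x}]$,
with values in $[0,1]$. By Lemma \ref{lem:third} and Step 2,
\[
\beta_n(\bm h)\to E[\bar\varphi L]
=E\big[\varphi(\bar{\bm q},\bar{\bm x})\,m_{\bm h}(\bar{\bm q},\bar{\bm x})\big]
=\E_{\bm h}[\varphi(\bm q,\bm x)].
\]
This proves part (ii).\qed

\subsection{Proof of Proposition \ref{prop:suff}}

It suffices to show that the difference in power tends to zero for an
arbitrary sequence of designs and tests. Let $\Delta_n$ collect the score
processes of the $K$ treatments evaluated at $T$. Under $P_{n,0}$, the
unused outcomes are fresh copies of the stacks, independent of the observed
data, by the argument in Step 1 of Appendix \ref{app:batch}. Writing
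$w_{n,a}$ for their score processes, we have
$\Delta_{n,a}=\hat x_a+w_{n,a}(T-\hat q_a)$. So the law of $\Delta_n$ given
the observed data depends only on $R_n$, and
\[
\E_{n,0}[(\varphi_n-\tilde\varphi_n)g(\Delta_n)]=0
\quad\text{for all bounded continuous }g.
\]
Every subsequence has a further subsequence along which
$(\varphi_n,\tilde\varphi_n,\Delta_n)\Rightarrow(V,\tilde V,\Delta)$. The
identity passes to the limit, so
$E[V\mid\Delta]=E[\tilde V\mid\Delta]$. By \eqref{eq:lan}, the likelihood
ratio of the completed sample converges jointly with these variables to
$m_{\bm h}((T,\dots,T),\Delta)$, which is a function of $\Delta$ with mean
one. By Lemma \ref{lem:third}, the two powers have the same limit along
this further subsequence.\qed

\section{Additional results}

\subsection{Removing the null sets from the filtration}\label{app:raw}

Let $\mathcal F_t^0:=\sigma\{U,x(s):s\le t\}$, without null sets. The
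following known property of Brownian filtrations shows that Theorems
\ref{thm:main} and \ref{thm:spend} hold with $\mathcal F_t^0$ in place of
$\mathcal F_t$. We include a proof for completeness.

\begin{lem}
Let $\tau=\tau(U,x)\le T$ be a Borel measurable $\mathcal F_t$-stopping
time. There is an $\mathcal F_t^0$-stopping time $\tau'$ such that
$\tau'=\tau$ almost surely under every $\PP_h$.
\end{lem}

\begin{proof}
By \eqref{eq:density}, it suffices to work under $\PP_0$. The process
$\xi_t:=(U,t,x(\cdot\wedge t))$ is continuous and $\mathcal F_t^0$-adapted,
with values in the Polish space $[0,1]\times[0,T]\times C$. On that space,
define the Borel function
\[
g(u,t,y):=P\big\{\tau\big(u,\,y+W((\cdot-t)^+)\big)=t\big\}.
\]
By the strong Markov property \citep[Theorem 13.11]{K02}, after any
stopping time $\rho\le T$ the path continues as a Brownian motion
independent of $\xi_\rho$. Thus
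\begin{equation}\label{eq:markov}
\PP_0(\tau=\rho\mid\xi_\rho)=g(\xi_\rho).
\end{equation}
Taking $\rho=\tau$ shows that $g(\xi_\tau)=1$ almost surely. By inner
regularity, there are compact sets $D_m\subset\{g=1\}$, $m\ge1$, whose
union contains $\xi_\tau$ almost surely.

Let $\rho_m$ be the first time at which $\xi_t\in D_m$, or $\infty$ if
there is none. This is an $\mathcal F_t^0$-stopping time, because $\xi$ is
continuous and $D_m$ is closed. Almost surely, some $\rho_m$ is finite.
Moreover $\{\rho_m<\infty\}=\{\xi_{\rho_m\wedge T}\in D_m\}$, so
\eqref{eq:markov} with $\rho=\rho_m\wedge T$ shows that $\rho_m=\tau$
almost surely on this event.

Set $\tau':=\min_m\rho_m$ when the minimum is attained and finite, and
$\tau':=T$ otherwise. Then $\tau'=\tau$ almost surely, $\tau'\le T$
everywhere, and for $t<T$,
\[
\{\tau'\le t\}=\bigcup_m\bigcap_l\{\rho_m\le\rho_l\wedge t\}
\in\mathcal F_t^0.\qedhere
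\]
\end{proof}

\end{document}
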